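# Monotonic Systems of Distance Sums: All Quasi-Kernels in a Near-Linear Number of Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the basic example of a monotonic system, the weight of an object in a set is the sum of its distances to the members of that set. The known procedures for extracting the quasi-kernels of $N$ objects evaluate on the order of $N^2$ weights. We show that for every metric an expected $O(N\log^2N)$ evaluations give the exact sequence of quasi-kernels. For polynomially bounded integer distances the algorithm is deterministic. As a result, the running time is nearly linear in the size of the data table, in any dimension, for Hamming and Manhattan distances and for squared Euclidean distances with polynomially bounded integer coordinates. In contrast, the order produced by always removing a lightest object requires $\Omega(N^2/\log N)$ evaluations, even for Manhattan distances. Under the Strong Exponential Time Hypothesis it also requires nearly quadratic time.

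## 1 The Cost of Structuring Distance Data by Monotonic Systems

Empirical data usually arrive as a table of $N$ objects and $d$ attributes, while methods of structural analysis are usually stated in terms of pairwise distances. When $N$ is large, the distance matrix is far larger than the table. It is then important to know whether a method really has to go through all pairs.

We study this question for the theory of monotonic systems of Mullat [13], in the form given by Kuznecov, Muchnik and Shvartzer [11]. That theory describes data by a chain of nested sets, the quasi-kernels, which are found by removing the objects in a suitable order. The concrete example in [11] takes as the weight of an object the sum of its distances to the remaining objects.

Two of the algorithms in [11] give the whole chain. Algorithm A2 removes objects whose weight does not exceed the current threshold, and builds a *maximal* defining sequence. Algorithm A3 always removes a lightest object, and builds a *strict* defining sequence. The authors regard A3 as simpler and more expensive. As written, however, both algorithms recompute all remaining weights after every iteration, and both are quadratic in the worst case. Is this recomputation necessary for distance data, and is one kind of sequence inherently more expensive than the other?

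Later work on general systems retains the same removal scheme [9, 5]. On graphs, where quasi-kernels are called cores, its cost is nearly linear in the number of edges [12, 2]. A distance matrix is a complete graph, so this is again quadratic. Sampling gives faster algorithms for graphs, with approximate answers [10]. We know of no earlier subquadratic bound for the exact quasi-kernels of a distance matrix.

We show that for metrics the two kinds of sequence differ in complexity by a factor of almost $N$. The upper bound comes from the following observation. If several objects have lost little weight during the last $k$ removals, then all of them are close to the removed objects, and hence to one another. During the next $2k$ removals it is enough to watch one of them.

Several ingredients have precedents. Assadi et al. [1] postpone the examination of vertices far above the threshold in a near-linear two-party communication protocol for the cores of unweighted graphs. They also encode set intersection in a removal process, to prove streaming lower bounds. Re-examining a sum only after its margin has shrunk by a constant factor is the principle of distributed threshold monitoring [3, 15]. That method needs a decomposition of each sum into a few monotone counters, which coordinates can supply but an abstract metric does not. Bounds on distance sums from the triangle inequality are used in [14] to find one medoid. A conditional lower bound for a different greedy order, minimum degree elimination with fill-in, is proved in [4].

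Section 2 gives the definitions and states the three theorems. Section 3 describes the algorithm and bounds its number of evaluations. Section 4 derives running times for data whose weights can be evaluated quickly. This restriction matters: for a metric given only by its matrix, one evaluation already takes $N$ operations, and we claim no gain in time. Section 5 proves the lower bounds for strict sequences.

## 2 Defining Sequences of Distance Systems

Let $W$ be a set of $N\ge2$ elements, and let $\|\rho_{xj}\|$ be a nonnegative matrix on $W$ with zero diagonal. For $x\in W$ and $H\subseteq W$ put

$$\pi(x,H)=\sum_{j\in H}\rho_{xj},\qquad F(H)=\min_{x\in H}\pi(x,H)\quad(H\neq\emptyset).$$

We call $\pi(x,H)$ the weight of $x$ in $H$. Allowing $x\notin H$ is only a convenience, since $\pi(x,H)=\pi(x,H\cup\{x\})$. A request for one value $\pi(x,H)$ is an *evaluation*. Arithmetic operations and comparisons have unit cost.

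For an ordering $\langle\alpha_0,\dots,\alpha_{N-1}\rangle$ of $W$, let $H_t=\{\alpha_t,\dots,\alpha_{N-1}\}$ be the set left after $t$ removals.

**Definition** [11]: The ordering is a *maximal defining sequence* if among the sets $H_t$ there are sets $W=\Gamma_1\supset\dots\supset\Gamma_p$ with the following properties, where $\Gamma_{p+1}=\emptyset$:

- $F(\Gamma_1)<\dots<F(\Gamma_p)$;
- $\pi(\alpha_t,H_t)\le F(\Gamma_j)$ whenever $\alpha_t\in\Gamma_j\setminus\Gamma_{j+1}$;
- $F(L)\le F(\Gamma_p)$ for every nonempty $L\subseteq\Gamma_p$.

The ordering is a *strict defining sequence* if $\pi(\alpha_t,H_t)=F(H_t)$ for every $t$.

The sets $\Gamma_j$ are the *quasi-kernels*, and the last of them is the *kernel*. They are the same for all maximal defining sequences [11, Theorem 9]. We report each of them by its starting position in the ordering. The *level* of an element $x$ is $\epsilon(x)=\max_{L\ni x}F(L)$.

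**Definition:** The matrix satisfies the *quadrilateral inequality* with constant $\kappa\ge1$ if

$$\rho_{xj}\le\kappa\,(\rho_{xl}+\rho_{yl}+\rho_{yj}),\qquad\forall x,y,j,l\in W.\tag{1}$$

A metric satisfies (1) with $\kappa=1$, and the square of a metric with $\kappa=3$. Throughout, a metric may assign distance zero to distinct elements, so repeated observations are allowed.

**Theorem 1** *Let $\rho$ satisfy (1) with a known $\kappa$ and have entries at most $U$, where $U\geq 1$. Suppose that either all entries are integers or all off-diagonal entries are at least 1. Then a deterministic algorithm finds a maximal defining sequence, all quasi-kernels and all levels with $O(\kappa^2N\log N\log(NU))$ evaluations and other operations. Every evaluation refers to the current set $H_t$.*

For metrics, randomization removes the dependence on the magnitude of the distances.

**Theorem 2** *For every metric with real distances, a randomized algorithm finds the same output with an expected $O(N\log^2N)$ evaluations and other operations. Its answer is always correct.*

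**Theorem 3** *Consider systems of $N$ points with integer coordinates and Manhattan distances, all of magnitude $O(N^3)$.*

*a) In dimension $O(N)$, any algorithm that has access to the system only through evaluations, and finds a strict defining sequence with probability at least $2/3$, makes $\Omega(N^2/\log N)$ evaluations in the worst case. Here $N$ ranges over the multiples of 34.*

*b) Assume the Strong Exponential Time Hypothesis. For every $\delta>0$ there is a constant $c$ such that no deterministic algorithm finds a strict defining sequence in dimension $c\log N$ in time $O(N^{2-\delta})$, even when the coordinates are given.*

Part b) refers to the usual machine with words of $O(\log N)$ bits. On the systems of Theorem 3, Theorem 1 uses only $O(N\log^2N)$ evaluations.

The bound of Theorem 2 is optimal up to its logarithmic factors. Take all distances equal to 2, and then lower the distance of one random pair to 1. This changes the lowest level $F(W)$. An evaluation $\pi(x,H)$ can reveal the change only if $x$ belongs to the pair, so $\Omega(N)$ evaluations are needed.

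We shall recognize maximal defining sequences by means of the thresholds

$$\tau_{-1}=-\infty,\qquad\tau_t=\max(\tau_{t-1},F(H_t)).\tag{2}$$

The next lemma repeats the argument given in [11] for algorithm A3.

**Lemma 1** *Suppose that $\pi(\alpha_t,H_t)\le\tau_t$ for all $t$. Then the ordering is a maximal defining sequence, its quasi-kernels are the sets $H_t$ with $\tau_t>\tau_{t-1}$, and $\epsilon(\alpha_t)=\tau_t$.*

**Proof:** Denote these sets by $\Gamma_1,\dots,\Gamma_p$. If $\alpha_t\in\Gamma_j\setminus\Gamma_{j+1}$, then $\tau_t=F(\Gamma_j)$. This gives the first two properties. If $\alpha_u$ is the first element of a nonempty set $L$, then

$$F(L)\le\pi(\alpha_u,L)\le\pi(\alpha_u,H_u)\le\tau_u.$$

This gives the third property. It also shows that $F(L)\le\tau_t$ whenever $\alpha_t\in L$, and equality holds for $L=\Gamma_j$. ∎

A metric can have almost $N$ quasi-kernels. Let $W=\{1,\dots,N\}$, $N\ge3$, and $\rho_{ij}=4^i+4^j$ for $i\ne j$. The natural order is strict. For $k\le N-2$, removing $k$ changes $F$ by $4^k(3(N-k)-8)$. Thus $p=N-2$, and algorithm A2 makes a quadratic number of evaluations on this system.

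## 3 An Algorithm for Extracting All Quasi-Kernels

The *slack* of an element $x$ at time $t$ is

$$s_x(t)=\pi(x,H_t)-\tau_t.$$

It never increases with $t$. By Lemma 1, it suffices to compute $\tau_t$ at each step and to remove an element whose slack is not positive.

The algorithm keeps such elements in a queue $Q$. Between steps, each of the other remaining elements is *asleep* in one of the groups $S_0,\dots,S_K$, where $K=\lfloor\log_2N\rfloor$. A group $S_k$ is formed at a time $a$ divisible by $2^k$ and is dissolved at time $a+2^k$. In between, it may lose members but receives none. Whenever an element is *woken*, it leaves its group and its current weight is evaluated.

For $k\ge1$, each member $x$ of $S_k$ carries a number $\ell_x$, the weight it lost during its previous sleep. When the group is formed, a member $m$ with the smallest $\ell_m$ becomes its *pilot*. It keeps this role until the group is dissolved, even if it is woken or removed. For $a<t<a+2^k$ define the *estimate*

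$$\lambda_x(t)=\pi(x,H_a)-4\kappa\ell_x-\kappa\bigl(\pi(m,H_a)-\pi(m,H_t)\bigr).\tag{3}$$

Only the last term depends on $t$, and it is common to the group. We store each group as a heap with the fixed keys $\pi(x,H_a)-4\kappa\ell_x$. One evaluation of the pilot then updates all estimates of the group.

**Algorithm A4.** Initially $Q$ and all groups are empty. For $t=0,\dots,N-1$, step $t$ has four stages.

1. If $t=0$, wake all elements. Otherwise dissolve every group $S_k$ with $2^k\mid t$ and wake its members. Evaluate the pilots of the other nonempty groups in $H_t$.

2. If $Q\ne\emptyset$, put $\theta=\tau_{t-1}$. Otherwise let $\theta$ be the larger of $\tau_{t-1}$ and the least weight of an awake element, with $\theta=+\infty$ if none is awake. While some sleeping element has $\lambda_x(t)\le\theta$, wake one with the smallest estimate and recompute $\theta$ by the same rule. Record the final $\theta$ as $\tau_t$.

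3. Treat each awake element $x$ by the first rule that applies, and then choose the pilots of the new groups.
   - If $s_x(t)\le0$, append $x$ to $Q$.
   - If $x$ came from a group $S_k$ dissolved in stage 1, and
     $$\ell_x:=\pi(x,H_{t-2^k})-\pi(x,H_t)\le\frac{s_x(t)}{16\kappa^2},\tag{4}$$
     put $x$ in $S_{k+1}$ if $2^{k+1}\mid t$, and in $S_k$ otherwise.
   - Put $x$ in $S_0$. We call this last case a *reset* of $x$.

4. Take the first element out of $Q$, call it $\alpha_t$, and put $H_{t+1}=H_t\setminus\{\alpha_t\}$.

The group $S_0$ is dissolved at every step, so its members never need estimates. Stage 3 fills only groups that are empty after stage 1.

The next two lemmas are proved together by induction on $t$. The first statement of Lemma 2 does not involve $\tau_t$, and it is the only one used in Lemma 3.

**Lemma 2** *Let $x$ belong to a group $S_k$, $k\ge1$, formed at time $a$, and let $a<t<a+2^k$. Then $\lambda_x(t)\le\pi(x,H_t)$. If moreover $\lambda_x(t)\le\tau_t$, then*

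$$s_x(t)\le\Bigl(1-\frac1{2\kappa^2}\Bigr)s_x(a).$$

**Proof:** Let $I=\{\alpha_u:a-2^{k-1}\le u<a\}$ and $J=\{\alpha_u:a\le u<t\}$. Then $|J|\le2|I|$.

Every member $y$ of the group came from $S_{k-1}$ or $S_k$. Its previous sleep therefore covered the removal of all of $I$, and $\pi(y,I)\le\ell_y$. By the choice of the pilot $m$,

$$\pi(x,I)+\pi(m,I)\le2\ell_x.$$

Take $y=m$ in (1), average over $l\in I$, and sum over $j\in J$. Then do the same with $x$ and $m$ exchanged. We obtain

$$\pi(x,J)\le\kappa\bigl(4\ell_x+\pi(m,J)\bigr),\qquad\pi(m,J)\le\kappa\bigl(4\ell_x+\pi(x,J)\bigr).\tag{5}$$

Since $\pi(y,H_a)-\pi(y,H_t)=\pi(y,J)$ for every $y$, the first inequality of (5) says that $\lambda_x(t)\le\pi(x,H_t)$. The second inequality, together with (4) at time $a$, gives

$$\lambda_x(t)\ge\pi(x,H_a)-8\kappa^2\ell_x-\kappa^2\pi(x,J)\ge\tau_a+\tfrac12s_x(a)-\kappa^2\pi(x,J).$$

If $\lambda_x(t)\le\tau_t$, it follows that

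$$\tfrac12s_x(a)\le(\tau_t-\tau_a)+\kappa^2\pi(x,J)\le\kappa^2\bigl(s_x(a)-s_x(t)\bigr).\qquad∎$$

**Lemma 3** *Stage 2 computes the threshold $\tau_t$ of (2), and every element that it wakes has $\lambda_x(t)\le\tau_t$. After stage 3, the queue consists of exactly those $x\in H_t$ with $s_x(t)\le0$. In particular, it is not empty.*

**Proof:** Let $\tau_t$ be the value given by (2). If $Q$ is nonempty at the start of the step, its elements have weight at most $\tau_{t-1}$. Then $\theta=\tau_{t-1}=\tau_t$ throughout stage 2, and the first two claims hold.

If $Q$ is empty, fix an element $z$ of least weight in $H_t$. We always have $\theta\ge\tau_t$, with equality once $z$ is awake. Consider a moment when $x$ is chosen for waking. If $z$ is awake, then $\lambda_x(t)\le\theta=\tau_t$. If $z$ is asleep, then

$$\lambda_x(t)\le\lambda_z(t)\le\pi(z,H_t)\le\tau_t.$$

The loop cannot stop while $z$ is asleep, because $\lambda_z(t)\le\tau_t\le\theta$. Hence it ends with $\theta=\tau_t$.

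In both cases, every element still asleep satisfies $\pi(x,H_t)\ge\lambda_x(t)>\tau_t$. This gives the description of $Q$. The queue contains a lightest element, since $F(H_t)\le\tau_t$. ∎

**Lemma 4** *a) From one reset of an element to its next reset, its slack is multiplied by at most $1-1/(17\kappa^2)$.*

*b) If there are $R$ resets in all, algorithm A4 uses $O((N+R)\log N)$ evaluations and other operations.*

**Proof:** a) Let $x$ be reset at time $t$, having last fallen asleep at time $a$. If it was woken in stage 2, Lemmas 2 and 3 bound $s_x(t)/s_x(a)$ as required. Otherwise (4) failed, and

$$s_x(a)\ge s_x(t)+\ell_x>\Bigl(1+\frac1{16\kappa^2}\Bigr)s_x(t),$$

which gives the same conclusion. The slack at the previous reset was at least $s_x(a)$.

b) Between two resets, the index of an element's group never decreases. The element sleeps at most twice with the same index $k$, because one of two consecutive multiples of $2^k$ is divisible by $2^{k+1}$. So it is woken $O(\log N)$ times before it is reset again or enters $Q$. The pilots add at most $K$ evaluations per step.

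Building and dissolving heaps takes constant time per member. Each iteration of the loop in stage 2 examines at most $K$ heap minima and makes one extraction, at cost $O(\log N)$. The extracted element is then reset or enters $Q$, so there are at most $R+N$ such iterations. ∎

**Proof of Theorem 1:** Correctness follows from Lemmas 1 and 3. Every slack is initially at most $NU$, and it is positive at a reset.

If the entries are integers, a positive slack is at least 1. If the off-diagonal entries are at least 1, suppose that $x$ is reset at time $t$ with slack below 1. Then $\alpha_t\ne x$, so the slack of $x$ is negative from time $t+1$ on, and $x$ is never reset again.

In both cases Lemma 4a allows at most $2+17\kappa^2\ln(NU)$ resets per element. Lemma 4b gives the stated bound. ∎

Inequality (1) was applied only to losses of weight. Theorem 1 therefore also holds for weights $b_x+\pi(x,H)$ with $|b_x|\le NU$, provided that the $b_x$ are integers in the integer case. Taking $b_x=-\pi(x,W)$ and changing signs gives the result for the $\oplus$-monotonic system with weights $\sum_{j\notin H}\rho_{xj}$.

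We now turn to real metrics. Here all members of a tight cluster could be reset at many different scales. We avoid this by treating a cluster as one element until its slack is small enough for its diameter to matter. The use of a crude hierarchy of clusters to remove a dependence on scale is familiar from geometric algorithms; see [7]. In our setting such a hierarchy can be obtained from evaluations alone.

**Lemma 5** *For a metric $\rho$, one can construct the following with $O(N\log N)$ evaluations and other operations: a binary tree of subsets of $W$, and numbers $D(V)\ge\operatorname{diam}V$ for its nodes. The root is $W$, the two children of a node partition it, and the leaves are singletons with $D=0$. With probability at least $1-N^{-2}$, every node $V$ with parent $P$ satisfies*

$$\rho_{xj}\ge\frac{D(P)}{4N^6},\qquad\forall x\in V,\ j\notin V.\tag{6}$$

**Proof:** Put $B=\lceil4\log_2N\rceil$. Choose independent uniformly random subsets $R_0,\dots,R_{B-1}$ of $W$, and compute

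$$f(x)=\sum_{b=0}^{B-1}2^b\pi(x,R_b)=\sum_{j\in W}w_j\rho_{xj}.$$

The coefficients $w_j$ are independent and uniform on $\{0,\dots,2^B-1\}$. The triangle inequality gives $|f(x)-f(y)|\le2N^5\rho_{xy}$.

Fix $x,y$ with $\rho_{xy}>0$, and fix all coefficients except $w_y$. Then $f(x)-f(y)$ equals $w_y\rho_{xy}$ plus a constant. At most one value of $w_y$ makes its absolute value smaller than $\rho_{xy}/2$. By the union bound, with probability at least $1-N^{-2}$,

$$\tfrac12\rho_{xy}\le|f(x)-f(y)|\le2N^5\rho_{xy},\qquad\forall x,y.\tag{7}$$

Sort $W$ by $f$. Split the list at a largest gap between consecutive values, and split the two parts recursively. This tree can be built in time $O(N\log N)$ by merging intervals in increasing order of gaps. Let $D(V)$ be the sum of the distances between consecutive elements of the interval $V$. This needs $N-1$ further evaluations, and always $D(V)\ge\operatorname{diam}V$.

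Assume (7), and let $P$ be split at a gap $g$. Then $D(P)\le2Ng$. Every gap bounding its child $V$ is at least $g$, since it was a largest gap of $P$ or of an ancestor of $P$. For $x\in V$ and $j\notin V$ we get $\rho_{xj}\ge g/(2N^5)$, and (6) follows. ∎

**Proof of Theorem 2:** Choose a representative $r(V)$ in each node $V$. Define the weight of $V$ in $H$ as

$$\pi(r(V),H)-N\,D(V).$$

By the triangle inequality, this is a lower bound on the weight of every element of $V$. For a leaf it is the exact weight. The slack of a node is its weight minus the threshold.

Run A4 with $\kappa=1$ on nodes in place of elements, starting with the root alone. At all times the current nodes partition $H_t\setminus Q$. Only stage 2 changes:

- The value $\theta$ is computed from awake leaves only.
- The loop chooses among *candidates*. These are the sleeping nodes, with estimates (3), and the awake inner nodes, whose estimate is their weight.
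- If the chosen candidate is an awake inner node, it is replaced by its two children, which are evaluated and become awake.

Lemma 2 still holds, because a node loses exactly as much weight as its representative.

Every element of $H_t\setminus Q$ is either an awake leaf or belongs to a candidate whose estimate is at most the weight of that element. The proof of Lemma 3 therefore applies, with "$z$ is asleep" replaced by "$z$ belongs to a candidate". Thus $\tau_t$ is computed correctly, and every chosen candidate has estimate at most $\tau_t$. Inner nodes that survive stage 2 have positive slack, so only leaves enter $Q$. The output is correct whether or not (6) holds.

Lemma 4 also remains valid. There are $2N-1$ nodes and $N-1$ replacements, and a node woken in stage 2 is reset, queued or replaced. The awake inner nodes are kept in one more heap, built in linear time at the start of stage 2.

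It remains to count resets. The root is replaced at once. Let $V$ be created at time $t$ by the replacement of its parent $P$. The weight of $P$ is then at most $\tau_t$, and therefore

$$\pi(r(V),H_t)\le\pi(r(P),H_t)+N\,D(P)\le\tau_t+2N\,D(P).$$

So $V$ starts with slack at most $2N\,D(P)$. If $D(P)=0$, it is never reset.

Otherwise assume (6), and suppose that $V$ is reset with slack below $D(P)/(4N^6)$. The element removed at that step lies outside $V$, so the slack of $V$ becomes negative and no further reset occurs. By Lemma 4a, $V$ has at most $2+17\ln(8N^7)$ resets. Hence $R=O(N\log N)$, and the total cost is $O(N\log^2N)$.

If (6) fails, each node is still reset at most once per step, and the cost is $O(N^2\log N)$. This event has probability at most $N^{-2}$, so it does not affect the expected bound. ∎

## 4 Systems with Quickly Computable Weights

Suppose that a data structure can be initialized with $H=W$ in time $O(NT)$, where $T\ge1$. Suppose also that it can delete an element, evaluate a weight in the current set, and return a single distance, each in time $O(T)$. Then the bounds of Theorems 1 and 2, multiplied by $T$, are bounds on running time. The sets $R_b$ of Lemma 5 are reached by initializing again and deleting their complements.

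**Corollary 1** *The exact sequence of quasi-kernels can be found within the following times.*

| Data | Distance | Time |
|---|---|---|
| $d$ nominal attributes | Hamming | $O(Nd\log N\log(Nd))$ |
| $d$ integer attributes in $[-U,U]$ | squared Euclidean | $O(Nd\log N\log(NdU))$ |
| $d$ real attributes | Manhattan | expected $O(Nd\log^3N)$ |
| vertices of a tree with nonnegative edge lengths | path length | expected $O(N\log^3N)$ |

**Proof:** For Hamming distances, number the values of each attribute by sorting, and store the frequency of each value in $H$. For squared Euclidean distances, store $|H|$ and the two sums in

$$\pi(x,H)=|H|\,\|x\|^2-2\Bigl\langle x,\sum_{y\in H}y\Bigr\rangle+\sum_{y\in H}\|y\|^2.$$

In both cases $T=O(d)$. Theorem 1 applies with $\kappa=1$ and $\kappa=3$, respectively.

For Manhattan distances, each coordinate's contribution to a weight is determined by the number and the sum of the remaining values on either side of the given value. A balanced search tree for each coordinate gives $T=O(d\log N)$.

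For a tree, use its centroid decomposition. For each centroid, store the number of remaining vertices and the sum of their distances to it, both for its whole component and for each branch. Every vertex lies in $O(\log N)$ components, and its weight is assembled from their records. Thus $T=O(\log N)$. Theorem 2 applies in these last two cases. ∎

For ordinary Euclidean distances our result is approximate and needs a fixed dimension. Its cost is polynomial in the number of correct digits. The evaluation method is a simple form of the multipole idea [6], and square roots count as operations.

**Corollary 2** *Fix $d$. For $N$ distinct points with integer coordinates in $[-U,U]^d$, Euclidean distances, and $0<\eta\le1/2$, all levels can be found with relative error at most $\eta$ in deterministic time $N(\log(NU/\eta))^{O(d)}$.*

**Proof:** Call two dyadic cubes of side $2^a$ separated if their centers are at least $5\sqrt d\,2^a$ apart. Children of separated cubes are separated. Distinct data points lie in separated cubes when $2^a\le1/(6\sqrt d)$, and never when $2^a>2U$.

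For $x\ne y$, take the largest separated cubes containing them, and let $c$ be the difference of their centers. Then $x-y=c+h$ with $\|h\|\le\|c\|/5$, and

$$\|x-y\|=\|c\|\sqrt{1+q},\qquad q=\frac{2\langle c,h\rangle+\|h\|^2}{\|c\|^2},\qquad|q|<\tfrac12.$$

Define $\tilde\rho_{xy}$ by truncating the binomial series after degree $\nu=\lceil\log_2(2/\eta)\rceil$, and put $\tilde\rho_{xx}=0$. The error is at most $2^{-\nu}\|c\|\le\eta\|x-y\|$.

For fixed $x$, only a bounded number of cubes of each side occur as the cube of $y$, since their parents are not separated from the corresponding cube of $x$. On each such cube, $\tilde\rho_{xy}$ is a polynomial in $y$ of degree at most $2\nu$. For every occupied cube in the above range of sides, store the sums of all monomials of degree at most $2\nu$ over its remaining points. This supports deletions and exact evaluations for $\tilde\rho$ with $T=(\log(NU/\eta))^{O(d)}$.

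The matrix $2\tilde\rho$ satisfies (1) with $\kappa=3$ and has off-diagonal entries at least 1. Theorem 1 therefore gives the levels for $\tilde\rho$. Levels are monotone and homogeneous functions of the matrix, so they have relative error at most $\eta$. ∎

## 5 The Complexity of Strict Defining Sequences

Algorithm A4 compares weights with a threshold that only rises, so a lost slack is never regained. A strict sequence compares the weights with one another, and their differences can move in both directions. We use this freedom to make each removal test a new vector against a fixed list of vectors.

**Lemma 6** *Given $u_1,\dots,u_n,v_1,\dots,v_n\in\{0,1\}^d$, one can construct $N=34n$ points in $\mathbb Z^{d+5}$, among them points $C_1,\dots,C_n$, in time $O(nd+n\log^2(nd))$. All coordinates and Manhattan distances are $O(dN^2)$. Any strict defining sequence of this system begins with $C_1,\dots,C_n$ if and only if $\langle u_i,v_k\rangle>0$ for all $i,k$.*

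**Proof:** Put

$$E=2dN^2,\qquad M=48E,\qquad\mu=27E,\qquad Z=137M.$$

Let $v_{n+1}=0$ and $x_i=\mathbf 1-2u_i\in\{-1,1\}^d$. Put $z_l=-x_l$ for $l\le n$, and $z_l=0$ for $n<l\le32n$. Let $e_0,e_1,e_2$ be the unit vectors of $\mathbb R^3$. The coordinates form four blocks, of sizes $d,3,1,1$.

| Points | Block 1 | Block 2 | Block 3 | Block 4 |
|---|---|---|---|---|
| $A_i$, $1\le i\le n$ | $Nx_i$ | $0$ | $0$ | $0$ |
| $B_l$, $1\le l\le32n$ | $Nz_l$ | $(\mu,\mu,\mu)$ | $0$ | $(-1)^lZ$ |
| $C_k$, $1\le k\le n$ | $N(v_k-v_{k+1})$ | $Me_{k\bmod3}$ | $h_k$ | $0$ |

The integers $h_k\in[0,M/6]$ are chosen below. Put $W_k=W\setminus\{C_1,\dots,C_{k-1}\}$. We determine the lightest elements of $W_k$ for $1\le k\le n$.

*The points $A_i$.* The first blocks of the points of $W_k$ add up to $Nv_k$. Also $|\xi-\omega|=1-\xi\omega$ when $\xi=\pm1$ and $|\omega|\le1$. So block 1 contributes

$$N\bigl(d|W_k|-\langle x_i,v_k\rangle\bigr)=N\bigl(d|W_k|-\|v_k\|_1\bigr)+2N\langle u_i,v_k\rangle$$

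to the weight of $A_i$. The other blocks contribute the same amount for all $i$. Hence

$$\pi(A_i,W_k)=\beta_k+2N\langle u_i,v_k\rangle,\tag{8}$$

where $\beta_k$ is $N(d|W_k|-\|v_k\|_1)$ plus that common amount.

For $l\ge k$ put $X(l,k)=\pi(C_l,W_k)-\beta_k$. Block 4 contributes nothing to this difference. The contributions of the first three blocks satisfy

$$|X_1(l,k)|\le E,$$

$$X_2(l,k)=nM+32n(M-2\mu)+M\sum_{j=k}^n\chi_{jl}=-3nM+M\sum_{j=k}^n\chi_{jl},$$

$$X_3(l,k)=33n\,h_l+\sum_{j=k}^n\bigl(|h_l-h_j|-h_j\bigr).$$

Here $\chi_{jl}=-1$ if $j\equiv l\pmod3$, and $\chi_{jl}=1$ otherwise. The first bound holds because $X_1$ is a difference of two numbers in $[0,E]$. The three terms of $X_2$ come from the points $A$, $B$ and $C$, in this order.

*The point $C_k$.* We choose $h_n,h_{n-1},\dots,h_1$ in turn. The number $X(k,k)$ does not depend on any $h_j$ with $j<k$. Regard it as a function of $h_k$. At $h_k=0$ we have $X_3(k,k)=0$, so

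$$-4nM-E\le X(k,k)\le-2nM+E<0.$$

Each unit increase of $h_k$ raises $X(k,k)$ by at least $32n$ and by less than $N$. Let $h_k$ be the least nonnegative integer that makes $X(k,k)$ positive. Then

$$0<X(k,k)<N,\qquad h_k\le\frac{4nM+E}{32n}+1\le\frac M6.\tag{9}$$

*The points $C_l$ with $l>k$.* At most a third of the indices $j=k,\dots,l-1$ are congruent to $l$ modulo 3. Also $|h_l-h_j|-h_j\ge-M/6$. Therefore

$$X(l,k)-X(l,l)\ge-2E+\frac{M(l-k)}3-\frac{M(l-k)}6\ge6E>N.$$

By (9), $C_l$ is heavier than $C_k$ in $W_k$.

*The points $B_l$.* Block 4 contributes at least $16n\cdot2Z+nZ=33nZ$ to the weight of each $B_l$. It contributes exactly $32nZ$ to the weight of every other point. Distances in the first three blocks together are at most $4M$, so these blocks contribute at most $4MN<nZ$ to any weight. Thus no $B_l$ is lightest.

Now compare (8) and (9). If no $u_i$ is orthogonal to $v_k$, then $C_k$ is the unique lightest element of $W_k$. If some $u_i$ is orthogonal to $v_k$, then $A_i$ is lighter than $C_k$. Induction on $k$ proves the claim about strict sequences.

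Finally, each $X_1(k,k)$ is found in time $O(d)$ from the frequencies of the three values in each coordinate of block 1. Each $h_k$ is found by binary search, with the previously chosen $h_j$ kept in a balanced tree with counts and partial sums. This gives the time bound. ∎

**Proof of Theorem 3:** a) Suppose that two players hold $a,b\in\{0,1\}^{n\times n}$, respectively, and must decide whether $a_{ik}=b_{ik}=1$ for some $i,k$. By the set disjointness theorem [8], any protocol with error at most $1/3$ exchanges $\Omega(n^2)$ bits, even with shared randomness.

Apply Lemma 6 with $d=2n$. Let $u_i$ have ones exactly in positions $i$ and $n+i$, and let

$$v_k=(1-a_{1k},\dots,1-a_{nk},\ 1-b_{1k},\dots,1-b_{nk}).$$

Then $\langle u_i,v_k\rangle=0$ exactly when $a_{ik}=b_{ik}=1$.

For every point, the first player knows the first $n$ coordinates of block 1, and the second player knows the other $n$. Each $X_1(k,k)$ is a sum over these coordinates. By exchanging their partial sums, which takes $O(n\log n)$ bits, both players learn all $h_k$ and hence blocks 2–4 of all points.

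Every weight $\pi(x,H)$ is also a sum over coordinates. The players can therefore answer any evaluation by exchanging two integers of $O(\log n)$ bits. An algorithm with $q$ evaluations thus gives a protocol with $O((n+q)\log n)$ bits, and its output decides disjointness by Lemma 6. It follows that $q=\Omega(N^2/\log N)$.

b) By the reduction of Williams [16], the Strong Exponential Time Hypothesis implies the following. For every $\delta>0$ there is a constant $c'$ such that the existence of an orthogonal pair in two lists of $n$ binary vectors of dimension $c'\log n$ cannot be decided in time $O(n^{2-\delta})$.

We may assume $\delta<1$. Lemma 6 reduces this problem, in time $O(n\log^2n)$, to finding one strict defining sequence for $34n$ points in dimension $c'\log n+5$. Padding with zero coordinates gives the statement with $c=c'+1$. ∎

For the data in part b), Theorem 1 and the search trees of Section 4 give a maximal defining sequence in deterministic time $O(N\log^4N)$. The strict sequence produces exactly the same quasi-kernels. Its additional cost comes entirely from ordering the elements inside the sets $\Gamma_j\setminus\Gamma_{j+1}$.
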